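# Subexponential tomography of an arbitrary polynomial subspace with single-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace tomography reconstructs the part of a many-qubit density operator that lies in a known low-dimensional subspace. Wong et al. showed that this is efficient for well-conditioned neighborhoods of a state that admits efficient direct fidelity estimation (DFE). For general subspaces, even of dimension one, known protocols based on single-qubit measurements use $2^{\Theta(m)}$ copies of an $m$-qubit state. Here we remove all structural assumptions and show that $2^{o(m)}$ copies suffice, using only single-qubit projective measurements with classical feed-forward. The dimension and the inverse accuracy may be as large as $\exp(m^{1/4})$. We also prove that no such general result can be polynomial. For some pure targets, telling fidelity at least $0.99$ from fidelity at most $0.01$ takes $\exp[\Omega((m/\ln m)^{1/3})]$ copies under arbitrary local operations and classical communication (LOCC) on each copy. This disproves the LOCC conjecture of Wong et al.

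## I. Introduction

An $m$-qubit density operator has too many parameters to reconstruct in full, but an experiment is often designed to stay near a known subspace of modest dimension. The matrix elements in that subspace can be estimated one at a time by DFE [1]. Wong et al. [2] developed this approach under the name DEMESST. Their main theorem gives a polynomial cost, using Hadamard tests, under three assumptions:

- A base state has polynomial DFE cost.
- The subspace is generated from it by $O(1)$ applications of polynomially many unitaries.
- The Gram matrix of the generated vectors is well conditioned.

They asked whether LOCC measurements make every polynomial subspace tractable, and stated a conjecture that would imply this.

Much has since been learned about certifying a pure target with single-qubit measurements. Haar-typical targets can be certified efficiently [3] and with constant tolerance [4]. For these targets, Cao and Bai determined the optimal polynomial cost under product measurements for every fixed pair of fidelity thresholds [5]. Adaptive protocols can verify every target [6,7]. In particular, Gupta, He, and O'Donnell distinguish infidelity $O(\epsilon/m)$ from infidelity $\epsilon$ with $O(m/\epsilon)$ copies [6]. Such a test does not determine the fidelity of a state with constant infidelity.

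For estimating the fidelity with an arbitrary target, the bounds we know of remain exponential. Acharya et al. obtained $O(2^{0.9675m}/\epsilon^2)$ copies [8], and $O(2^{0.7716m}/\epsilon^2)$ is reported in [9]. Without adaptivity, an exponential cost is unavoidable [6].

In the following, we show that feed-forward brings the exponential rate down to zero for every polynomial subspace. We then answer the question of Wong et al. in the negative, and show that two of their assumptions are individually needed for a polynomial cost.

## II. Summary of results

Table I lists the worst-case number of copies for tomography of a polynomial subspace at small constant accuracy. The lower bounds already hold in dimension one.

| Measurements on each copy | Sufficient | Necessary |
|---|---|---|
| Single-qubit, nonadaptive | $2^{0.7716m}\,\mathrm{poly}(m)$ [9] | $2^{\Omega(m)}$ [6] |
| Single-qubit with feed-forward, or general LOCC | $\exp[O(m\sqrt{\ln\ln m/\ln m})]$ (Theorem 1) | $\exp[\Omega((m/\ln m)^{1/3})]$ (Theorem 2) |

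*Table I. Copy complexity of subspace tomography.*

We count copies only. The subspace is known classically, and classical computation is unrestricted. All statements concern sufficiently large $m$.

## III. Measurements and their cost

We write $\|\cdot\|$ for the vector or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. It is convenient to extend the DFE cost $Z$ of [2] to non-Hermitian operators.

**Definition 1.** A *feed-forward measurement* measures the qubits of one copy in succession, each at most once and in an orthonormal basis. The next qubit and basis may depend on earlier outcomes and on classical randomness. The *cost* $\kappa(A)$ is the infimum of those $K$ for which such a measurement has a complex output $z$ with $|z|\le K$ and $\mathbb E z=\operatorname{tr}(A\rho)$ for all states $\rho$. On zero qubits, $\kappa(A)=|A|$.

**Lemma 1.** The cost is absolutely homogeneous and subadditive. If $\{E_i\}$ is the POVM of a randomly chosen basis measurement on one qubit, and $F$ is any one-qubit operator, then
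$$\kappa\Big(\sum_iE_i\otimes B_i\Big)\le\max_i\kappa(B_i),\qquad \kappa(F\otimes B)\le2\|F\|\,\kappa(B).$$

*Proof.* Homogeneity is immediate. For a sum, choose a term with probability proportional to its output bound and rescale the output. For the first inequality, measure the qubit and, on outcome $i$, run the procedure for $B_i$. For the second, apply the first to the Pauli expansion of $F$, whose coefficients have absolute sum at most $2\|F\|$. ∎

For the lower bound we allow any LOCC measurement among $m$ parties holding one qubit each. This includes local ancillas, weak measurements, and any finite number of rounds and outcomes, as well as limits of such protocols. As in [2], copies are measured one at a time. Each measurement may depend on the results from earlier copies.

## IV. Direct fidelity estimation without a base state

The estimators of [2] are unbiased. By allowing a bias smaller than any inverse polynomial, we can treat every matrix element.

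**Theorem 1.** There is an absolute constant $C$ such that the following holds with
$$K_m=\exp\Big(Cm\sqrt{\ln\ln m/\ln m}\Big).$$

(a) For all unit vectors $u,v$ on $m$ qubits, there is an operator $A$ with
$$\big\|A-|u\rangle\langle v|\big\|\le e^{-m^{1/3}},\qquad \kappa(A)\le K_m .$$

(b) Let $\mathcal S$ be any subspace of dimension $d$, with projector $P_{\mathcal S}$. Let $0<\epsilon\le1$ satisfy $2d/\epsilon\le e^{m^{1/3}}$. For every state $\rho$, feed-forward measurements on $K_m^3\ln(2/\delta)$ copies determine $P_{\mathcal S}\rho P_{\mathcal S}$ to Frobenius distance $\epsilon$, and its trace to within $\epsilon$, with probability at least $1-\delta$.

The state need not be supported in $\mathcal S$, so the estimated trace checks the subspace assumption, as it does in DEMESST. The proof is given in Appendix A and has three ingredients.

First, we keep a prediction of the single-qubit Bloch vectors of $u$ and $v$. While the predictions are accurate, both vectors can be expanded, qubit by qubit, in frames that are close to one physical measurement and have identical outcome probabilities. This adapts the decision-tree bases of [6], which are related to the discrimination protocol of Walgate et al. [10].

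Second, when a prediction fails, we split off a component with a better prediction and start a new stage. A potential limits the number of stages, in the spirit of conditioning arguments for product approximations [11]. Our potential is a spectral constraint, so it decreases on every retained branch and not just on average.

Third, within a stage, the coherences between outcomes are recovered by extrapolation from operators that are nearly diagonal, and hence cheap. The extrapolation is a dual form of an inequality of Borwein, Erdélyi, and Kós [12], and similar estimates underlie population recovery [13].

The next theorem limits any improvement.

**Theorem 2.** For every $0<\gamma<1/2$ there is $c_\gamma>0$ with the following property. There are a pure state $\psi$ and states $\rho_\pm$ on $m$ qubits with
$$\langle\psi|\rho_+|\psi\rangle\ge1-\gamma,\qquad \langle\psi|\rho_-|\psi\rangle\le\gamma,$$
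whose outcome distributions under any LOCC measurement have total variation distance at most $\exp[-c_\gamma(m/\ln m)^{1/3}]$. Distinguishing them with success probability $2/3$ therefore takes at least $\frac13\exp[c_\gamma(m/\ln m)^{1/3}]$ copies.

The proof is given in Appendix B. The target is a superposition over a hidden Gaussian label, which every sufficiently strong local measurement approximately reveals. The states $\rho_\pm$ dephase this label with strengths whose low moments agree. Moment matching is also the lower-bound technique of [5,13].

## V. DFE cost: examples

We first return to neighborhoods. Recall that $N_k(\psi,\mathcal K)$ is spanned by the vectors obtained from $\psi$ by at most $k$ applications of operators in $\mathcal K$. Its dimension is at most $(|\mathcal K|+1)^k$, so Theorem 1 gives the following.

**Corollary 1.** Let $\psi$ be arbitrary, let $\mathcal K$ be any set of $\mathrm{poly}(m)$ operators, and let $k=o(m^{1/3}/\ln m)$. Tomography of $N_k(\psi,\mathcal K)$ to inverse-polynomial accuracy takes $2^{o(m)}$ feed-forward measurements.

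No condition on the base state or the Gram matrix appears, and the generators are never implemented. On the other hand, a polynomial cost does require an assumption on the base state.

**Corollary 2.** Some pure states have $Z_{\rm LOCC}(|\psi\rangle\langle\psi|)\ge\exp[\Omega((m/\ln m)^{1/3})]$. Conjecture 1 of [2] is false.

Indeed, $O(Z^2)$ copies estimate the fidelity to constant accuracy, so Theorem 2 with $\gamma=1/4$ gives the bound. The conjecture asserts in particular that every traceless Hermitian $\mathcal O$ admits an LOCC observable $M$, with outcomes in $[-1,1]$, such that $\operatorname{tr}(M\mathcal O)\ge\|\mathcal O\|$. For $\mathcal O=\rho_+-\rho_-$, the right side is at least $1/2$ and the left side is $o(1)$.

The Gram matrix assumption is needed as well.

**Corollary 3.** There is a base state of Pauli DFE cost $O(1)$ whose two-dimensional neighborhood, generated by one single-qubit Pauli operator, requires $\exp[\Omega((m/\ln m)^{1/3})]$ LOCC measurements for tomography at small constant accuracy.

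To see this, add one qubit and normalize $|0\rangle|0^m\rangle+8^{-m}|1\rangle|\psi\rangle$, with $\psi$ from Theorem 2. Its projector is within Frobenius distance $O(8^{-m})$ of a stabilizer projector. By Cauchy–Schwarz, the Pauli cost of any Hermitian $\mathcal O$ is $O(2^{m/2}\|\mathcal O\|_F)$, so this base state has cost $O(1)$. The neighborhood generated by $\sigma_z$ on the added qubit contains $|1\rangle|\psi\rangle$. Its tomography therefore distinguishes the states $|1\rangle\langle1|\otimes\rho_\pm$.

## VI. Discussion and Conclusion

We have shown that the worst-case cost of local tomography in a polynomial subspace is subexponential but superpolynomial. Together with [6], this separates feed-forward from nonadaptive measurements. It also separates fidelity estimation from verification, which needs only linearly many copies.

The two bounds do not match, and closing the gap is the main remaining problem. The upper bound is asymptotic, and its constants do not give a practical protocol. When the assumptions of [2] hold, their polynomial bound remains the better one. Other directions include bounding the classical computation and extending Theorem 1 to bosonic modes of bounded energy.

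## Appendix A: Proofs of lemmas and Theorem 1

Throughout this appendix,
$$\eta^2=\frac{180\ln\ln m}{\ln m},\qquad \Delta=\eta^2m,\qquad \xi=e^{-m^{2/5}},$$
$$q=\lceil512\eta^{-4}m^{2/5}\rceil,\qquad N=\lceil32\eta^{-2}m^{2/5}\rceil .$$
For large $m$, we have $\eta\le1/2$ and $4qN\le\Delta/8$.

### 1. Matched frames

A *frame* is a list of four vectors $a_i\in\mathbb C^2$ with $\sum_i|a_i\rangle\langle a_i|=I$. For $b$ in the Bloch ball, let $\rho_b=(I+b\cdot\sigma)/2$.

**Lemma 2.** There is an absolute constant $C_0$ with the following property. For any $h,h'$ in the Bloch ball, there are a strictly positive probability vector $(r_i)$ and a reference frame $(e_i)$, whose POVM is a fair choice between two basis measurements, such that every $b$ admits a frame $(a_i)$ with
$$\langle a_i|\rho_b|a_i\rangle=r_i,\qquad \|a_i-e_i\|\le C_0\min(|b-h|,|b-h'|).$$

*Proof.* Rotate the Bloch ball so that $h-h'$ lies along the $y$ axis and both vectors have zero $x$ component. Then $\rho_h$ and $\rho_{h'}$ have the same entrywise real part $Y_p=\operatorname{diag}(p,1-p)$. Set
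$$e_i=2^{-1/2}(\cos\phi_i,\sin\phi_i)^T,\qquad(\phi_1,\dots,\phi_4)=\tfrac\pi8(-3,-1,1,3),$$
and $r_i(p)=e_i^TY_pe_i>0$. The pairs $\{1,3\}$ and $\{2,4\}$ are scaled orthonormal bases, so $r_1+r_3=r_2+r_4=1/2$.

For $O\in SO(4)$, the vectors $a_i=\sum_jO_{ij}e_j$ form a frame. Their probabilities in a state with real part $Y$ are the diagonal entries of $OMO^T$, where $M_{ij}=e_i^TYe_j$. These sum to one. An infinitesimal rotation in the $(i,j)$ plane moves probability between $i$ and $j$ at rate $2M_{ij}$.

At $Y=Y_p$, writing $c=\cos(\pi/8)$ and $s=\sin(\pi/8)$, we have
$$M_{12}=M_{34}=cs/2,\qquad M_{23}=(p-s^2)/2,\qquad M_{14}=(p-c^2)/2 .$$
The graph of nonzero entries is thus connected for every $p\in[0,1]$. Hence the derivative with respect to $O$, at $O=I$, maps onto the vectors with zero sum.

Fix three generators on which this derivative is invertible. The implicit function theorem gives a smooth local solution $O(p,Y)$ of $\operatorname{diag}(OMO^T)=r(p)$, and $O(p,Y_p)=I$ by local uniqueness. By compactness of $[0,1]$, there are absolute constants $c',C'$ such that a solution with $\|O-I\|\le C'\|Y-Y_p\|$ exists whenever $\|Y-Y_p\|\le c'$. This proves the claim when $\min(|b-h|,|b-h'|)\le c'$.

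Otherwise, take a basis $f_0,f_1$ in which $\rho_b$ has equal outcome probabilities. Put $a_i=\sqrt{2r_i}f_0$ for odd $i$ and $a_i=\sqrt{2r_i}f_1$ for even $i$. This frame has the required probabilities, and $\|a_i-e_i\|\le2$ suffices if $C_0\ge2/c'$. ∎

### 2. Improving a prediction

Consider $n\le m$ qubits and a list $h=(h_j)$ of vectors in the Bloch ball. Define
$$G_h=\sum_j(I-h_j\cdot\sigma^{(j)})^2,$$
and let $\mathcal V(h,s)$ be the span of its eigenvectors with eigenvalue at most $s$. The terms act on different qubits and have spectrum in $[0,4]$. Working in their product eigenbasis gives three facts:

- $\mathcal V(h,s)=\{0\}$ for $s<0$, and $\mathcal V(0,m)$ is the whole space.
- An operator on $q$ qubits maps $\mathcal V(h,s)$ into $\mathcal V(h,s+4q)$.
- Applying a bra to one qubit maps $\mathcal V(h,s)$ into the space $\mathcal V(h,s)$ of the remaining qubits.

Lists are always restricted to the qubits present. For $u\ne0$, let $b(u)$ list the Bloch vectors of $u/\|u\|$, and write $|b-h|^2=\sum_j|b_j-h_j|^2$.

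**Lemma 3.** Let $0\ne u\in\mathcal V(h,s)$ with $s\le2m$, and suppose $b=b(u)$ satisfies $|b-h|^2>\Delta$. Then $u=u^{\rm new}+u^{\rm old}+u^{\rm err}$, where
$$u^{\rm new}\in\mathcal V(b,s-\Delta/2),\qquad u^{\rm old}\in\mathcal V(h,s+4q),$$
$$\|u^{\rm new}\|\le\|u\|,\qquad\|u^{\rm old}\|\le e^{-\eta^2/32}\|u\|,\qquad\|u^{\rm err}\|\le\xi\|u\| .$$

*Proof.* Normalize $u$. Expanding the squares gives
$$0\le\langle G_b\rangle=\langle G_h\rangle-|b-h|^2\le s-\Delta .$$
By Markov's inequality, the weight of $u$ in $\mathcal V(b,s-3\Delta/4)$ is at least $(\Delta/4)/(2m)=\eta^2/8$.

For $g\in[0,4m]$, define the polynomial of degree at most $q$
$$P(g)=\Pr\Big[\mathrm{Bin}\big(q,\tfrac g{4m}\big)\le q\,\tfrac{s-5\Delta/8}{4m}\Big].$$
Since $e^{-2q(\eta^2/32)^2}\le\xi$, Hoeffding's inequality gives $P(g)\ge1/2$ for $g\le s-3\Delta/4$, and $P(g)\le\xi$ for $g\ge s-\Delta/2$.

Set $u^{\rm old}=(I-P(G_b))u$. Its squared norm is at most $1-\frac34\cdot\frac{\eta^2}8\le e^{-\eta^2/16}$. It lies in $\mathcal V(h,s+4q)$ because $P(G_b)$ is a sum of operators on at most $q$ qubits. Let $u^{\rm new}$ be the projection of $P(G_b)u$ onto $\mathcal V(b,s-\Delta/2)$, and let $u^{\rm err}$ be the rest. ∎

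### 3. Extrapolation

**Lemma 4.** For each integer $J\ge1$, there are $w_1,\dots,w_J\in[1-\eta,1]$ and real $c_1,\dots,c_J$ such that, for all integers $\nu\ge0$,
$$\sum_l|c_l|\le e^{4J},\qquad\Big|\sum_lc_lw_l^\nu-\mathbf 1_{\nu=0}\Big|\le e^{-\eta J/2}.$$

*Proof.* Put
$$w_l=1-\frac\eta2-\frac{l\eta}{2J},\qquad B(z)=\prod_l\frac{z-w_l}{1-w_lz},\qquad c_l=-\frac{B(0)}{w_lB'(w_l)}.$$
The residue theorem gives
$$\mathbf 1_{\nu=0}-\sum_lc_lw_l^\nu=\frac1{2\pi i}\oint_{|z|=1}\frac{B(0)z^\nu}{zB(z)}\,dz .$$
Since $|B|=1$ on the circle, the modulus is at most $|B(0)|\le e^{-\eta J/2}$.

Also $|B(0)/w_l|\le1$ and $|w_l-w_j|/(1-w_lw_j)\ge|l-j|/(4J)$. Therefore
$$\sum_l|c_l|\le\sum_l\frac{(4J)^{J-1}}{(l-1)!\,(J-l)!}=\frac{(8J)^{J-1}}{(J-1)!}\le e^{4J}.\qquad∎$$

### 4. Theorem 1

Define
$$R=\lfloor8/\eta^2\rfloor+1,\qquad L_p=m^{1/3}(20/\eta)^{R-p},\qquad F_n=\sum_{i=1}^n\sqrt{\Delta/i}.$$
For large $m$, we have $R\ln(20/\eta)\le9\eta^{-2}\ln\ln m=\frac1{20}\ln m$. Thus $2L_p\le m^{2/5}$ for $0\le p\le R$. Set $C_1=8+64C_0$. We prove the following by induction on $p\le R$.

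**Claim.** Let $u\in\mathcal V(h,s)$ and $v\in\mathcal V(h',s')$ be vectors of norm at most one on $n\le m$ qubits, with $s+s'<p\Delta/4$. Then some $A$ satisfies
$$\|A-|u\rangle\langle v|\|\le e^{-L_p},\qquad\kappa(A)\le\exp[C_1(F_n+pm^{2/5})].$$

Part (a) is the case $p=R$, $h=h'=0$, $s=s'=m$, because $F_m\le2\eta m$ and $Rm^{2/5}=o(\eta m)$.

For $p=0$, one of the vectors vanishes and we take $A=0$. Now let $p\ge1$. We may assume $s,s'\le m$, replacing $(h,s)$ or $(h',s')$ by $(0,m)$ if necessary. For each qubit $j$, fix the reference frame and probabilities $r^{(j)}$ that Lemma 2 assigns to $h_j,h'_j$.

*Step 1: a tree for each vector.* Take an ordering $j_1,\dots,j_n$ of the qubits. The nodes at depth $t\le n$ are the strings $x\in\{1,2,3,4\}^t$, with weights $r(x)=\prod_{i\le t}r^{(j_i)}_{x_i}$. Each node receives a vector $u_x$ on the last $n-t$ qubits and a number $\Theta(x)$. The root receives $u$ and $0$. Process a node as follows.

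1. If $\Theta(x)>F_n-F_{n-t}+2m^{2/5}$, call $x$ *bad* and discard $u_x$.
2. Otherwise, start from $u_x$ and apply Lemma 3 for as long as the current vector is nonzero and has $|b-h|^2>\Delta$. Each time, set the new part aside, discard the error part, and continue with the old part. At the $N$th split along the path from the root, discard the old part too.
3. Let $\bar u_x$ be the remaining vector. If $t<n$, let $(a_i(x))$ be the frame of Lemma 2 for the Bloch vector of qubit $j_{t+1}$ in $\bar u_x$. Let $\theta(x)\in[0,1]$ be half the distance from this Bloch vector to $h_{j_{t+1}}$. If $\bar u_x=0$, use the reference frame and $\theta(x)=0$.
4. Pass $u_{xi}=(\langle a_i(x)|\otimes I)\bar u_x$ and $\Theta(xi)=\Theta(x)+\theta(x)$ to the children.

Frames are selected by a fixed rule, so $\bar u_x$ depends on the ordering only through $j_1,\dots,j_t$. Since $\|u_{xi}\|^2=r_i^{(j_{t+1})}\|\bar u_x\|^2$, the vectors $u_x$, $\bar u_x$ and the new parts at $x$ all have norm at most $\sqrt{r(x)}$.

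Because $4qN\le\Delta/8$, both $u_x$ and $\bar u_x$ lie in $\mathcal V(h,s+\Delta/8)$. Each new part lies in $\mathcal V(b,s-3\Delta/8)$ for some $b$. At a node that is not bad, the discarded parts have total norm at most $(N+1)\xi\sqrt{r(x)}$, since $e^{-N\eta^2/32}\le\xi$.

Build the same tree for $v$, using $h'$ and the same ordering. Mark its data with primes. Both trees have the same weights $r$.

*Step 2: choosing the ordering.* Draw each qubit uniformly from those remaining, and then draw its symbol from $r^{(j)}$. Given the past at depth $t$, Cauchy–Schwarz gives $\mathbb E\theta\le\frac12\sqrt{\Delta/(n-t)}$. Using $e^\theta\le1+2\theta$, we find that at depth $t$
$$\mathbb Ee^{\Theta(x)}\le e^{F_n-F_{n-t}} .$$
The node at depth $t$ is therefore bad with probability at most $\xi^2$. Fix an ordering for which the bad nodes of both trees have total weight at most $2(n+1)\xi^2$.

*Step 3: telescoping.* For $x$ at depth $t$, let
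$$a(x)=a_{x_1}(\varnothing)\otimes a_{x_2}(x_1)\otimes\cdots\otimes a_{x_t}(x_1\cdots x_{t-1}).$$
Summing over the last symbol first gives $\sum_x|a(x)\rangle\langle a(x)|=I$. Hence $\sum_x|a(x)\rangle\langle x|$ is a contraction.

Define $U_t=\sum_{|x|=t}a(x)\otimes u_x$. Then $U_0=u$, $\|U_t\|\le1$, and
$$U_{t+1}=\sum_{|x|=t}a(x)\otimes\bar u_x .$$
For $t=n$, take this as the definition of $U_{n+1}$. Define $V_t$ likewise. We have
$$|u\rangle\langle v|=\sum_{t=0}^n\Big(|U_t-U_{t+1}\rangle\langle V_t|+|U_{t+1}\rangle\langle V_t-V_{t+1}|\Big)+|U_{n+1}\rangle\langle V_{n+1}| .$$

Each difference consists of new and discarded parts. Dropping the discarded parts changes the operator by at most
$$2(n+1)\big(N+1+\sqrt{2n+2}\big)\xi\le m^2\xi .$$
Number the new parts at each node from $1$ to $N$, padding with zeros. What remains is a sum of at most $2N(n+1)+1\le m^2$ terms of the form
$$\sum_{|x|=|y|=t}\sqrt{r(x)r(y)}\;|a(x)\rangle\langle a'(y)|\otimes|\omega_x\rangle\langle\omega'_y| .\tag{A1}$$
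Here $\omega_x$ and $\omega'_y$ have norm at most one and vanish at bad nodes.

In every term but the last, one of the two families consists of new parts. The spectral thresholds of $\omega_x$ and $\omega'_y$ then sum to at most $s+s'-\Delta/4$. The induction hypothesis gives operators $A_{xy}$ with
$$\|A_{xy}-|\omega_x\rangle\langle\omega'_y|\|\le e^{-L_{p-1}},\qquad\kappa(A_{xy})\le e^{C_1(F_{n-t}+(p-1)m^{2/5})}.\tag{A2}$$
In the last term the vectors are scalars, and their exact product satisfies (A2). Take $A_{xy}=0$ whenever either vector vanishes.

*Step 4: approximating one term.* For a matrix $Q$ indexed by the nodes at depth $t$ and a family of operators $B_{xy}$, put
$$\mathcal T(Q,B)=\sum_{x,y}Q_{xy}\,|a(x)\rangle\langle a'(y)|\otimes B_{xy}.$$
By Step 3, its norm is at most that of the block matrix $(Q_{xy}B_{xy})$. This gives two bounds.

- If $B_{xy}=|\omega_x\rangle\langle\omega'_y|$, then $\|\mathcal T(Q,B)\|\le\|Q\|$. The block matrix is obtained from $Q$ by composing with the contraction $|x\rangle\mapsto|x\rangle\otimes\omega_x$ and the adjoint of its primed analogue.
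- If $Q$ has nonnegative entries, then $\|\mathcal T(Q,B)\|\le\|Q\|\max\|B_{xy}\|$ for any family $B$. This follows by replacing each block with its norm.

Now let
$$Q_w=\bigotimes_{i\le t}\Big(wI+(1-w)\big|\sqrt{r^{(j_i)}}\big\rangle\big\langle\sqrt{r^{(j_i)}}\big|\Big),\qquad0\le w\le1 .$$
These matrices have nonnegative entries and norm one. They have common eigenspaces, with eigenvalues $w^\nu$ for $0\le\nu\le t$. Lemma 4 therefore gives $\|Q_0-\sum_lc_lQ_{w_l}\|\le e^{-\eta J/2}$.

The term (A1) equals $\mathcal T(Q_0,|\omega_x\rangle\langle\omega'_y|)$. Replace it by $\sum_lc_l\mathcal T(Q_{w_l},A_{xy})$, with $J=\lceil4L_p/\eta\rceil$. By the two bounds, the error is at most
$$e^{-\eta J/2}+e^{4J-L_{p-1}}\le2e^{-2L_p},$$
since $L_{p-1}=20L_p/\eta\ge4J+2L_p$. Let $A$ be the sum of these replacements. Its total error is at most $3m^2e^{-2L_p}\le e^{-L_p}$.

*Step 5: the cost.* Fix $w\ge1-\eta$ and expand $\mathcal T(Q_w,A_{xy})$ one qubit at a time. At a pair of prefixes $x,y$, the operator has the form
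$$w\sum_i|a_i(x)\rangle\langle a'_i(y)|\otimes B_{ii}+(1-w)\sum_{i,j}\sqrt{r_ir_j}\,|a_i(x)\rangle\langle a'_j(y)|\otimes B_{ij}.$$
In the first sum, $|a_i(x)\rangle\langle a'_i(y)|$ differs from the reference effect $|e_i\rangle\langle e_i|$ by at most $2C_0(\theta(x)+\theta'(y))$ in norm. In the second, $\sum_{i,j}\sqrt{r_ir_j}\le4$. By Lemma 1, the cost is at most
$$\big[1+16C_0(\theta(x)+\theta'(y))+8\eta\big]\max_{i,j}\kappa(B_{ij}).$$
Iterating gives
$$\kappa(\mathcal T(Q_w,A_{xy}))\le\max_{x,y}e^{8\eta t+16C_0(\Theta(x)+\Theta'(y))}\kappa(A_{xy}).$$

Only nodes that are not bad contribute. Moreover, $\eta t\le F_n-F_{n-t}$. Summing over $l$ and over the terms (A1) costs a factor at most $m^2e^{4J}\le e^{m^{2/5}}$. With (A2), we conclude that $\ln\kappa(A)$ is at most
$$\max_t\big[(8+32C_0)(F_n-F_{n-t})+C_1F_{n-t}\big]+\big[1+64C_0+C_1(p-1)\big]m^{2/5}.$$
This is at most $C_1(F_n+pm^{2/5})$, which proves the Claim and part (a).

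For part (b), apply (a) to all $d^2$ pairs from an orthonormal basis of $\mathcal S$. Each estimator has bias at most $\epsilon/(2d)$. By Hoeffding's inequality for the real and imaginary parts, $O(K_m^2d^2\epsilon^{-2}\ln(4d^2/\delta))$ copies per pair make all statistical errors at most $\epsilon/(2d)$, with probability at least $1-\delta$. Every entry is then accurate to $\epsilon/d$, which gives both guarantees. The total is at most $K_m^3\ln(2/\delta)$ copies. ∎

## Appendix B: The LOCC lower bound

Notation in this appendix is independent of Appendix A. Fix $\gamma$ and set
$$D=\lfloor c(m/\ln m)^{1/3}\rfloor,\qquad T=\frac1{400},\qquad\tau=\frac{\gamma T}{4D^2},\qquad k=\Big\lceil\frac{2\ln(10/\gamma)}\tau\Big\rceil,$$
where $c>0$ is a sufficiently small constant depending on $\gamma$. Thus $k=\Theta_\gamma(D^2)$, and $\sqrt m\le k\le m^{3/4}$ for large $m$.

Given linear maps $A_j:\mathbb R^k\to\mathbb R^3$ and a list $n=(n_1,\dots,n_m)$ of vectors in the Bloch ball, define
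$$\Omega=\{x:|x|\le2\sqrt k,\ |A_jx|\le\tfrac1{100}\text{ for all }j\},\qquad\ell_n(x)=\prod_j(1+n_j\cdot A_jx).$$

### 1. Local data reveal the label

**Lemma 5.** There are maps with $\|A_j\|\le1/100$ for which $\Omega$ has standard Gaussian measure at least $1/2$ and the following holds. Whenever $\sum_j|n_j|\ge m/100$, the probability measure on $\Omega$ with density proportional to $e^{-|x|^2/2}\ell_n(x)$ satisfies
$$\Pr[|x-\bar x|>2\sqrt D]\le e^{-D/2},$$
where $\bar x$ is its mean.

*Proof.* Let $A_j=\lambda S_j$, where $\lambda=(400\sqrt{k\ln m})^{-1}$ and $S_j$ is a $3\times k$ matrix of signs. For any signs, $\|A_j\|\le\lambda\sqrt{3k}\le1/100$. For standard Gaussian $x$, each coordinate of $A_jx$ exceeds $1/(100\sqrt3)$ in modulus with probability at most $2m^{-8/3}$. Also $\Pr[|x|>2\sqrt k]\le1/4$. This proves the bound on the measure of $\Omega$.

Choose the signs independently and uniformly. Write $g_{ja}\in\mathbb R^k$ for the rows of $S_j$, and regard
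$$Y_j^{ab}=g_{ja}g_{jb}^T-\mathbf 1_{a=b}I$$
as a vector in $\mathbb R^{k^2}$. Its norm is at most $k$, and $\mathbb E\langle Y_j^{ab},B\rangle^2\le2\|B\|_F^2$ for every real matrix $B$.

The matrix Chernoff bound [14] states that independent positive semidefinite $p\times p$ matrices $X_j$ of norm at most $L$ satisfy $\mathbb E\|\sum X_j\|\le(e-1)\|\sum\mathbb EX_j\|+L\ln p$. Apply it to the matrices $|Y_j^{ab}\rangle\langle Y_j^{ab}|$ and sum over the nine pairs $(a,b)$. Since $m\le k^2$, there is a choice of signs for which
$$\Big\|\sum_jz_jY_j^{ab}\Big\|_F^2\le O(k^2\ln m)\sum_jz_j^2\qquad\text{for all }z\in\mathbb R^m\text{ and all }a,b.$$

Fix these signs. Put $W=\sum_jS_j^Tn_jn_j^TS_j$ and $\alpha=\sum_j|n_j|^2\ge10^{-4}m$. Taking $z_j=n_{ja}n_{jb}$ gives $\|W-\alpha I\|_F^2=O(mk^2\ln m)$. So only $O(k^2\ln m/m)$ eigenvalues of $W$ are below $\alpha/2$.

On $\Omega$, the Hessian of $|x|^2/2-\ln\ell_n(x)$ is at least $\Gamma=I+\lambda^2W/2$. For small enough $c$,
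$$\operatorname{tr}\Gamma^{-1}\le O\Big(\frac{k^2\ln m}m\Big)+\frac{4k}{\lambda^2\alpha}=O\Big(\frac{k^2\ln m}m\Big)\le D .$$

Caffarelli's theorem [15] states that a probability measure with a log-concave density relative to the standard Gaussian is the image of that Gaussian under a 1-Lipschitz map. Since $\Omega$ is convex, it applies to $\Gamma^{1/2}x$. The Gaussian Poincaré inequality then gives $\mathbb E|x-\bar x|^2\le\operatorname{tr}\Gamma^{-1}\le D$. Since $\Gamma\ge I$, the quantity $|x-\bar x|$ is a 1-Lipschitz function of a standard Gaussian, and Gaussian concentration finishes the proof. ∎

Intersect $\Omega$ with a cubic grid whose cells have diameter $1/m$, and choose one point from each cell of positive measure. The resulting set $\mathcal X\subset\Omega$ has size $e^{O(k\ln m)}=e^{o(m)}$. Let $\mu_x$ be the probability of the cell of $x$ under the Gaussian conditioned on $\Omega$.

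Within a cell, $\ln\ell_n$ varies by at most one. Therefore, when $\sum_j|n_j|\ge m/100$, the distribution $\pi_x\propto\mu_x\ell_n(x)$ on $\mathcal X$ satisfies
$$\pi\{x:|x-\bar x|>3\sqrt D\}\le e^{2-D/2}.\tag{B1}$$

### 2. Encoding the label in pure states

**Lemma 6.** There is a linear map $\Phi:\mathbb C^{\mathcal X}\to(\mathbb C^2)^{\otimes m}$ such that, whenever $\sum_j|n_j|\le m/100+1$,
$$\Big\|\Phi^\dagger\bigotimes_j(I+n_j\cdot\sigma)\,\Phi-\operatorname{diag}(\ell_n)\Big\|\le e^{-m/10}.$$

*Proof.* For $x\in\mathcal X$, choose vectors $\chi_x$ with independent uniform entries $\pm2^{-m/2}$. Consider $\langle\chi_x|P|\chi_y\rangle$ for a Pauli string $P$.

- If $x\ne y$, then given $\chi_y$ it is a sum of $2^m$ independent centered terms of modulus $2^{-m}$.
- If $x=y$ and $P$ is off-diagonal, it is a sum of $2^{m-1}$ independent centered terms of modulus at most $2^{1-m}$.
- If $x=y$ and $P\ne I$ is diagonal, it vanishes.

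By Hoeffding's inequality and a union bound, we can fix the vectors so that all these elements have modulus at most $2^{-m/3}$. The remaining elements are $\langle\chi_x|\chi_x\rangle=1$.

Let $R_{jx}=(I+(A_jx)\cdot\sigma)^{1/2}$ and $\Phi|x\rangle=\bigotimes_jR_{jx}|\chi_x\rangle$. The absolute sum of Pauli coefficients is submultiplicative. It is at most $1+\sqrt3/100$ for $R_{jx}$, and at most $1+\sqrt3|n_j|$ for $I+n_j\cdot\sigma$.

Expand $\bigotimes_jR_{jx}(I+n_j\cdot\sigma)R_{jy}$ in Pauli strings. For $x=y$, the identity coefficient is $\ell_n(x)$. Every entry of the error matrix is therefore at most
$$2^{-m/3}e^{\sqrt3(0.03m+1)}\le e^{-m/6}.$$
Multiplying by $|\mathcal X|=e^{o(m)}$ bounds its norm. ∎

In particular, $\|\Phi^\dagger\Phi-I\|\le e^{-m/10}$.

### 3. Theorem 2

*The states.* For $t\ge0$, define a density matrix on $\mathbb C^{\mathcal X}$ by
$$(\zeta_t)_{xy}=\sqrt{\mu_x\mu_y}\,e^{-t|x-y|^2}.$$
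Thus $\zeta_0=|\sqrt\mu\rangle\langle\sqrt\mu|$. Points $g,g'$ in the cells of $x,y$ satisfy $|x-y|^2\ge|g-g'|^2/2-4/m^2$. Taking $g,g'$ to be independent standard Gaussians, we obtain for $t\ge\tau$
$$\operatorname{tr}(\zeta_0\zeta_t)\le4e^{4\tau/m^2}\,\mathbb Ee^{-\tau|g-g'|^2/2}\le5(1+2\tau)^{-k/2}\le\gamma/2 .$$

Let $t_0,\dots,t_D$ be the extremal points of the degree-$D$ Chebyshev polynomial rescaled to $[\tau,T]$. Let $c_i$ be the values at zero of the corresponding Lagrange basis polynomials. Then
$$\sum_ic_i=1,\qquad\sum_ic_it_i^l=0\quad(1\le l\le D).\tag{B2}$$
The signs of the $c_i$ alternate. Interpolating the Chebyshev polynomial itself therefore gives
$$\Lambda:=\sum_i|c_i|=\cosh\big(2D\operatorname{artanh}\sqrt{\tau/T}\big).$$
This tends to $\cosh\sqrt\gamma$, so $\Lambda\le1+\gamma$ for large $m$. Define the density matrices
$$\varrho_+=\frac2{1+\Lambda}\Big(\zeta_0+\sum_{c_i<0}|c_i|\zeta_{t_i}\Big),\qquad\varrho_-=\frac2{1+\Lambda}\sum_{c_i>0}c_i\zeta_{t_i}.$$
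Their fidelities with $\sqrt\mu$ are at least $1-\gamma/2$ and at most $\gamma/2$, respectively.

Let $\psi$ and $\rho_\pm$ be the normalizations of $\Phi|\sqrt\mu\rangle$ and $\Phi\varrho_\pm\Phi^\dagger$. These have the fidelities required by the theorem. Up to $O(e^{-m/10})$ in trace norm, $\rho_+-\rho_-$ equals $\frac2{1+\Lambda}\Phi Y\Phi^\dagger$, where
$$Y_{xy}=\sqrt{\mu_x\mu_y}\,f_{xy},\qquad f_{xy}=1-\sum_ic_ie^{-t_i|x-y|^2}.$$

*The difference is small once the label is localized.* We claim that any $\pi$ obeying (B1) satisfies
$$\big\|(\sqrt{\pi_x\pi_y}\,f_{xy})_{x,y}\big\|_1=O(e^{-D/4}).\tag{B3}$$

Entrywise multiplication by a kernel $\langle\alpha_x,\beta_y\rangle$ increases the trace norm by a factor at most $\max\|\alpha_x\|\max\|\beta_y\|$. Gaussian kernels are positive semidefinite with unit diagonal, so the factor for $f$ is at most $1+\Lambda$.

By (B1), restricting $\sqrt\pi$ to the ball $|x-\bar x|\le3\sqrt D$ changes $|\sqrt\pi\rangle\langle\sqrt\pi|$ by at most $2e^{1-D/4}$ in trace norm. It thus suffices to work in this ball. There, the identity
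$$|x-y|^2=|x-\bar x|^2+|y-\bar x|^2-2(x-\bar x)\cdot(y-\bar x)$$
shows that the factor for $|x-y|^2$ is at most $36D$. By (B2), the power series of $f$ in $|x-y|^2$ has no terms of degree at most $D$. Its factor on the ball is therefore at most
$$\Lambda\sum_{l>D}\frac{(36DT)^l}{l!}\le\Lambda\sum_{l>D}(0.09e)^l\le\Lambda4^{-D}.$$
This proves (B3).

*Stopping an LOCC protocol.* A protocol is a tree whose nodes carry product effects. The children of a node sum to it and differ from it in only one factor. Omitting zero effects, write each one as
$$E=w_E\bigotimes_j(I+n_j\cdot\sigma),\qquad w_E>0,\quad|n_j|\le1 .$$
Extend each leaf by decomposing its factors into rank-one operators, one factor at a time. The quantity $\sum_j|n_j|$ then starts at $0$, ends at $m$, and changes by at most one per step.

Stop each branch when this quantity first reaches $m/100$. The stopped effects sum to $I$, and Lemmas 5 and 6 both apply to each of them. The effect $M$ of any final event decomposes over the stopped effects as $M=\sum_EM_E$, with $0\le M_E\le E$.

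Let $H_E=\operatorname{diag}(\ell_n)$ and $\bar\ell_E=\sum_x\mu_x\ell_n(x)$. Since $\ell_n\ge0.99^m\ge e^{-m/10}$, Lemma 6 gives $0\le\Phi^\dagger M_E\Phi\le2w_EH_E$. Together with (B3), this yields
$$|\operatorname{tr}(M_E\Phi Y\Phi^\dagger)|\le2w_E\big\|H_E^{1/2}YH_E^{1/2}\big\|_1\le w_E\bar\ell_E\,O(e^{-D/4}).$$

For each $x$, the number $w_E\ell_n(x)$ is the probability of $E$ in the product state $\bigotimes_j(I+(A_jx)\cdot\sigma)/2$. Hence $\sum_Ew_E\bar\ell_E=1$, and
$$|\operatorname{tr}[M(\rho_+-\rho_-)]|=O(e^{-D/4}).$$

This bound is uniform over protocols, so it passes to their limits. It proves the single-copy statement for a suitable $c_\gamma$. Finally, replacing $\rho_+$ by $\rho_-$ one copy at a time shows that the total variation distance grows at most linearly with the number of copies, even when the measurements are chosen adaptively. Success probability $2/3$ requires distance at least $1/3$, which gives the copy bound. ∎
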